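\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vN}{\mathbf{N}}
\newcommand{\Jh}{\widehat{J}}
\newcommand{\convp}{\overset{p}{\to}}
\newcommand{\convd}{\overset{d}{\to}}

\begin{document}

\title{Inference for Poisson Threshold Network GARCH Models\\ of Unrestricted Dimension under\\ Monotone Response or Bounded Degrees}
\author{Claude}
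\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Poisson threshold network GARCH model when the network dimension $N$ may be far larger than the series length $T$. Pan and Pan obtained a normal limit for the maximum likelihood estimator when $N=o(T)$, assuming weak dependence, decaying network weights and a non-degenerate information matrix. We assume stationarity, an interior parameter and a contraction condition weaker than theirs. For arbitrary undirected networks with at least one edge, we show that their limit holds if and only if $N=o(T)$, and that a burn-in period extends it exactly to $\log N=o(T)$. Our main result is a corrected estimator that has the same limit as $T\to\infty$ with no condition on $N$. It requires either that the response to a node's own past count is non-decreasing, or that all degrees lie between one and a constant. In the first case the $N$ unknown initial intensities are eliminated by adding one simulated count to the data. Wald tests at interior parameters are valid under the same conditions.
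\end{abstract}

{\small \textbf{Keywords}: High-dimensional count time series, threshold GARCH, network structure, initial values, Stein--Chen identity.}

{\small \textbf{MSC 2020 Subject Classification}: Primary 62M10, 62F12; Secondary 60F05, 60G55.}

\section{Introduction}

Counts of accidents, infections or online messages are often recorded at many connected sites over a comparatively short period. For one site, the standard models are the thinning-based autoregression \citep{alosh} and the integer-valued GARCH model \citep{ferland,fokianos},
\begin{equation}\label{ingarch}
y_t|\cH_{t-1}\sim Poisson(\lambda_t),\qquad \lambda_t=\omega+\alpha y_{t-1}+\beta\lambda_{t-1},
\end{equation}
whose threshold version was analysed by \cite{wang}. The value $\lambda_0$ in \eqref{ingarch} is unobserved, and guessing it is harmless for one long series. With $N$ series, the guesses shift the score by an amount of order $N$, whereas its standard deviation is of order $\sqrt{NT}$.

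For growing networks, \cite{af23,af24} developed quasi-likelihood theory for count autoregressions without the term $\beta\lambda_{t-1}$. They allow contemporaneous dependence, which we do not, and assume mixing and a positive definite limiting information matrix. \cite{khabou} proved mean-field approximations on stochastic block networks. Biases in panel ARMA--GARCH models were studied by \cite{su}, and logarithmic burn-in for Hawkes processes by \cite{davis}. The closest work is \cite{pan}, who introduced the Poisson threshold network GARCH (PTNGARCH) model. Their Theorem 3, based on the random field theory of \cite{panrf}, gives asymptotic normality of the maximum likelihood estimator (MLE) when $N=o(T)$. It assumes a contraction condition, moment bounds, weak dependence of the counts, polynomial decay of the network weights and a lower bound on the information matrix.

We improve that theorem in three ways. Throughout, the process is stationary, the parameter is interior, and an averaged form of their contraction condition holds.
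\begin{enumerate}
\item The assumptions on moments, weak dependence, decay and information are removed. The limit holds for $N=o(T)$ on every undirected network with an edge, and on many directed ones.
\item The condition $N=o(T)$ is shown to be necessary for the MLE. Dropping $o(T)$ initial terms from the likelihood reaches $\log N=o(T)$ and no further.
\item A corrected estimator attains the same limit \emph{however large $N$ is}, provided that the response function is non-decreasing or that the degrees lie between one and a constant. The second case contains the whole setting of \cite{pan}. The first also allows hubs and dense networks.
\end{enumerate}

The correction for a monotone response rests on the Poisson identity of \cite{mecke} and \cite{chen}. Moment conditions free of unit-specific unknowns are familiar in panel models with fixed effects \citep{blundell,bonhomme}. What we add is a condition that removes the initial intensities of interacting nodes with no asymptotic loss of precision. For bounded degrees we centre the score, as \cite{mccullagh} did for profile likelihoods. Both versions use the classical one-step method \citep[Section 5.7]{vdv}, and the proofs couple paths through common Poisson processes as in \cite{bremaud}.

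Section \ref{s2} describes the model. Section \ref{s3} treats estimation and contains the main result, Theorem \ref{t4}. Section \ref{s4} concerns Wald tests, and Section \ref{s5} gives examples. The theorems are proved in the appendix.

\section{The model and its stationarity over time}\label{s2}

Let $W=(w_{ij})$ be a non-negative $N\times N$ matrix with zero diagonal, whose rows $w_i$ have sums at most one. An undirected network with degrees $d_i$ corresponds to $w_{ij}=1/d_i$ for adjacent $i,j$ and $w_{ij}=0$ otherwise. Let $N_{it}$, $t\in\mathbb Z$, be independent Poisson processes of unit rate, and let $\cH_t$ be generated by those with time index at most $t$. The PTNGARCH model for $Y_t=(y_{it})_i$ and $\Lambda_t=(\lambda_{it})_i$ is
\begin{equation}\label{model}
\begin{aligned}
&y_{it}=N_{it}(\lambda_{it}),\qquad
\lambda_{i,t+1}=\omega+\psi(y_{it})+\xi w_iY_t+\beta\lambda_{it},\\
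&\psi(y)=\alpha^{(1)}y1_{\{y\ge r\}}+\alpha^{(2)}y1_{\{y<r\}}.
\end{aligned}
\end{equation}
We abbreviate the first equation to $Y_t=\vN_t(\Lambda_t)$. Here $\omega>0$, the other coefficients are non-negative, and $r\ge2$ is an integer, since $\alpha^{(2)}$ has no effect for smaller $r$.

The increments of the response function $\psi$ are $\alpha^{(1)}$, $\alpha^{(2)}$ and $\gamma=\alpha^{(1)}r-\alpha^{(2)}(r-1)$. \cite{pan} require $\max\{\alpha^{(1)},\alpha^{(2)},|\gamma|\}+\xi+\beta<1$. We replace the maximum by an average, which can only be smaller. With $P_\lambda\sim Poisson(\lambda)$, put
\[
\kappa=\sup_{\lambda\ge0}\E|\psi(P_\lambda+1)-\psi(P_\lambda)|.
\]

\begin{theorem}\label{t1}
Suppose that
\begin{equation}\label{contr}
\kappa+\xi+\beta<1.
\end{equation}
Then \eqref{model} has exactly one strictly stationary solution in which $\Lambda_t$ is integrable and $\cH_{t-1}$-measurable. Each moment of $y_{it}$ and $\lambda_{it}$ is bounded uniformly in $i$, $N$ and $W$, and locally uniformly in the coefficients.
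\end{theorem}

\section{Parameter estimation with $T\to\infty$ and arbitrary $N$}\label{s3}

Write $\theta=(\omega,\alpha^{(1)},\alpha^{(2)},\xi,\beta)'$. We observe $Y_0,\dots,Y_T$ from the stationary solution with fixed parameters $(\theta_0,r_0)$. Limits are taken as $T\to\infty$, and the non-random $N$ and $W$ may depend on $T$ in any way. We set $r=r_0$, as in Theorem 3 of \cite{pan}, except when estimating the threshold in Theorem \ref{t2}(b).

\begin{assumption}\label{a1}
The parameter space $\Theta$ is a compact subset of $(0,\infty)\times[0,\infty)^3\times[0,1)$. The point $\theta_0$ is interior to $\Theta$ and satisfies \eqref{contr}.
\end{assumption}

\begin{assumption}\label{a2}
For a constant $K$, the Frobenius norms satisfy $\|W\|_F^2\ge1/K$ and $\|W^m\|_F^2\le K\|W\|_F^2$ for all $m\ge1$.
\end{assumption}

\begin{remark}
Every undirected network with an edge satisfies Assumption \ref{a2} with $K=1$. With sums over non-isolated nodes, $\|W\|_F^2=\sum_i1/d_i\ge1$. Since $d_i(W^m)_{ij}$ is symmetric in $i,j$, Jensen's inequality and $2/(d_id_j)\le d_i^{-2}+d_j^{-2}$ give
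\[
\|W^{m+1}\|_F^2\le\sum_{i,j}\frac{d_i(W^m)_{ij}}{d_id_j}\le\sum_{i,j}\frac{d_i(W^m)_{ij}}{d_i^2}=\|W\|_F^2 .
\]
\end{remark}

Put $x_{it}=(1,\,y_{it}1_{\{y_{it}\ge r\}},\,y_{it}1_{\{y_{it}<r\}},\,w_iY_t,\,\lambda_{it})'$. The gradient of the intensity at $\theta_0$ and the Fisher information per observation are
\[
X_{it}=\sum_{s\ge1}\beta_0^{s-1}x_{i,t-s},\qquad
\Sigma_{NT}=\frac1N\sum_{i=1}^N\E\frac{X_{it}X_{it}'}{\lambda_{it}}.
\]
The limit obtained by \cite{pan}, which is our target, is
\begin{equation}\label{target}
\sqrt{NT}\,\Sigma_{NT}^{1/2}(\hat\theta-\theta_0)\convd N(0,I_5).
\end{equation}

The computable intensities start from zero, as in their proofs. Let $m_{i0}(\theta)=0$ and $m_{i,t+1}(\theta)=\theta'x_{it}(\theta)$, where $x_{it}(\theta)$ is $x_{it}$ with last coordinate $m_{it}(\theta)$. Then
\begin{equation}\label{init}
\lambda_{it}=m_{it}(\theta_0)+\delta_{it},\qquad \delta_{it}=\beta_0^t\lambda_{i0}.
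\end{equation}
For $t\ge1$ let $\dot m_{it}=\partial m_{it}/\partial\theta$ and $g_{it}=\dot m_{it}/m_{it}$. Given a non-random burn-in length $k\ge0$, the log-likelihood, score and empirical information are
\begin{equation}\label{lik}
L(\theta)=\sum(y_{it}\log m_{it}-m_{it}),\quad
S(\theta)=\sum g_{it}(y_{it}-m_{it}),\quad
\Jh(\theta)=\sum g_{it}\dot m_{it}',
\end{equation}
with sums over $1\le i\le N$ and $k<t\le T$. Let $\hat\theta^{(k)}$ maximize $L$ over $\Theta$. The usual MLE is $\hat\theta^{(0)}$.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{itemize}
\item[(a)] For a constant $c>0$, $\lambda_{\min}(\Sigma_{NT})\ge c\|W\|_F^2/N$. The diagonal entries of $\Sigma_{NT}^{-1}$ belonging to $\alpha^{(1)}$, $\alpha^{(2)}$ and $\beta$ are bounded.
\item[(b)] Let $k=o(T)$, fix $\bar r\ge r_0$, and obtain $\hat r$ by maximizing $L$ over $\Theta\times\{2,\dots,\bar r\}$. If $\alpha_0^{(1)}\ne\alpha_0^{(2)}$, then $\mathbb P(\hat r=r_0)\to1$.
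\end{itemize}
\end{theorem}

Thus $\hat r$ may replace $r_0$ below whenever the threshold is identified. The next theorem determines how far likelihood maximization can go.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $k=o(T)$. Then $\hat\theta^{(k)}$ satisfies \eqref{target} if and only if $N\beta_0^{2k}=o(T)$.
\end{theorem}

For $k=0$ the condition is $N=o(T)$. Some $k=o(T)$ meets it exactly when $\log N=o(T)$, and then $k=\lceil\sqrt{T\log N}\rceil$ does. To pass this barrier we use one further assumption.

\begin{assumption}\label{a3}
One of the following holds.
\begin{itemize}
\item[(a)] The true response function is non-decreasing, that is, $\alpha_0^{(1)}r_0\ge\alpha_0^{(2)}(r_0-1)$.
\item[(b)] $\|W\|_F^2\ge N/K$, and the column sums of all powers of $W$ are at most $K$.
\end{itemize}
\end{assumption}

\begin{remark}
Undirected networks with $1\le d_i\le K$ satisfy (b), because $(W^m)_{ij}=(d_j/d_i)(W^m)_{ji}$. The decay assumption of \cite{pan} is $w_{ij}\le C|i-j|^{-b}$ with $b>4$. Some neighbour of $i$ has $|i-j|\ge d_i/2$, so this forces $d_i^{b-1}\le2^bC$. Hence (b) holds throughout their setting.
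\end{remark}

Let $\ell=\lfloor T^{3/4}\rfloor$. The corrected estimator is computed in three steps.
\begin{enumerate}
\item Let $\check\theta$ be the MLE based on $Y_0,\dots,Y_\ell$. Put $h_{it}=x_{it}(\check\theta)$, and let $h_{it}^-$ be the same vector with $y_{it}$ replaced by $y_{it}-1$.
\item Let $\bar\theta$ solve the linear equations
\begin{equation}\label{pilot}
\sum_{t=\ell+1}^{2\ell}\sum_{i=1}^N\Big[h_{it}\{y_{i,t+1}-\omega-\psi(y_{it})-\xi w_iY_t\}-\beta y_{it}h_{it}^-\Big]=0 .
\end{equation}
If they have no unique solution in $\Theta$, put $\bar\theta=\check\theta$.
\item Relabel time $2\ell+2$ as time $0$, restart $m_{it}$ there, and use \eqref{lik} with $k=0$ on the remaining data. With $U$ defined below, and $\hat\theta^c=\bar\theta$ if $\Jh(\bar\theta)$ is singular, put
\begin{equation}\label{onestep}
\hat\theta^c=\bar\theta+\Jh(\bar\theta)^{-1}U .
\end{equation}
\end{enumerate}

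Under Assumption \ref{a3}(a), draw a further array $\vN_t^+$, $t\ge1$, of independent unit Poisson processes, independently of the data. For each node $i$, add one count at $(i,0)$ and simulate its effect on top of the observations:
\begin{equation}\label{synth}
Y_0^{[i]}=Y_0+\ve_i,\qquad
Y_t^{[i]}=Y_t+\vN_t^+\Big(\max\{m_t(\bar\theta;Y^{[i]})-m_t(\bar\theta;Y),0\}\Big).
\end{equation}
Here $\ve_i$ is a unit vector, $m_t=(m_{jt})_j$, and the second argument names the path fed into the recursion. Put
\begin{equation}\label{Ua}
U=\sum_{i=1}^N\sum_{t\ge1}\Big[g_{it}(\bar\theta;Y^{[i]})\{y_{it}-m_{it}(\bar\theta;Y)\}-\bar\beta^{\,t}y_{i0}\,g_{it}(\bar\theta;Y)\Big].
\end{equation}
Under Assumption \ref{a3}(b), put instead
\begin{equation}\label{Ub}
U=S(\bar\theta)-b(\bar\theta),\qquad b(\theta)=\E_\theta S(\theta).
\end{equation}
The expectation refers to the stationary solution at $\theta$, and $b(\theta)=0$ if \eqref{contr} fails.

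\begin{theorem}\label{t4}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a3},
\[
\sqrt{NT}\,\Sigma_{NT}^{1/2}(\hat\theta^c-\theta_0)\convd N(0,I_5)
\]
as $T\to\infty$, with no restriction on $N$.
\end{theorem}

\begin{remark}
To see why \eqref{Ua} works, take $\bar\theta=\theta_0$. The unknown $\delta_{it}$ cancels in the difference of intensities in \eqref{synth}. For monotone $\psi$, the path $Y^{[i]}$ is therefore distributed exactly as the process restarted from $Y_0+\ve_i$. The Stein--Chen identity then gives
\[
\E[\lambda_{i0}\,g_{it}(\theta_0;Y^{[i]})\,|\,\cH_{-1}]=\E[y_{i0}\,g_{it}(\theta_0;Y)\,|\,\cH_{-1}].
\]
By \eqref{init}, $U$ has mean zero for every value of $\Lambda_0$. No precision is lost in the limit, because the effect of the added count dies out.
\end{remark}

\begin{remark}
If Assumption \ref{a3} and $\log N=o(T)$ both fail, we prove only the rate in \eqref{target}. With $\ell=\lfloor(T-1)/2\rfloor$, Claim \ref{cpilot} shows that $\sqrt{NT}\,\Sigma_{NT}^{1/2}(\bar\theta-\theta_0)=O_p(1)$.
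\end{remark}

\section{Hypothesis testing with $T\to\infty$ and arbitrary $N$}\label{s4}

Consider $H_0:\Gamma\theta_0=\eta$ for a fixed $s\times5$ matrix $\Gamma$ of rank $s$. The choice $\Gamma=(0,1,-1,0,0)$, $\eta=0$ tests for asymmetry at a given threshold. The Wald statistic is
\[
W_{NT}=(\Gamma\hat\theta^c-\eta)'\{\Gamma\Jh(\bar\theta)^{-1}\Gamma'\}^{-1}(\Gamma\hat\theta^c-\eta).
\]

\begin{theorem}\label{t5}
Under $H_0$ and the assumptions of Theorem \ref{t4}, $W_{NT}\convd\chi_s^2$ with no restriction on $N$. Under $H_0$, the assumptions of Theorem \ref{t3} and $N\beta_0^{2k}=o(T)$, the same limit holds for the statistic formed from $\hat\theta^{(k)}$ and $\Jh(\hat\theta^{(k)})$.
\end{theorem}

Since $\theta_0$ is interior, the boundary hypotheses $\xi_0=0$ and $\beta_0=0$ are not covered.

\section{Examples of networks and parameter values}\label{s5}

\begin{example}\textbf{(Complete network)}
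Here $\|W\|_F^2\le2$ and all nodes have the same mean $\mu$. Taking $v=(-\mu,0,0,1,0)'$ in \eqref{equiv} shows that $\lambda_{\min}(\Sigma_{NT})$ is of exact order $1/N$. The information assumption of \cite{pan} fails, but Theorem \ref{t4} applies for monotone $\psi$. Collinearity of this kind is known in linear-in-means models \citep{hayes}.
\end{example}

\begin{example}\textbf{(Networks with hubs)}
Stars are undirected and so satisfy Assumption \ref{a2}. So does a row-normalized directed network in which a fixed fraction of the nodes have out-degree between one and a constant, since then $\|W\|_F^2\ge cN\ge c\|W^m\|_F^2$. The in-degrees are unrestricted and may follow a power law.
\end{example}

\begin{example}\textbf{(Parameter values)}
The simulations of \cite{pan} use $\theta_0=(0.5,0.7,0.6,0.1,0.1)'$ and $r_0=5$. Then $\gamma=1.1$, which violates their contraction condition. However, $\kappa\le0.7+0.4\sup_\lambda\mathbb P(P_\lambda=4)<0.78$, so \eqref{contr} and Assumption \ref{a3}(a) hold. Their estimates for New York car accidents give $\gamma\approx0.049$, which is again monotone.
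\end{example}

\section{Conclusion}

The restriction $N=o(T)$ comes from the way the MLE treats the initial intensities. Under the assumptions of Theorem \ref{t4}, one corrected scoring step removes it at no asymptotic cost. We leave open whether \eqref{target} can be attained for every $N$ when the response is not monotone and the network is dense or has hubs.

\appendix
\section{Proofs of the theoretical results}

Constants $C,c>0$ and $\varrho\in(0,1)$ may change between lines. They do not depend on $N$, $T$, $W$ or any node or time index. We write $\|\cdot\|_p$ for the $L^p$ norm. On $N$-vectors, $\psi$, absolute values and inequalities act coordinatewise. On parameter-sized vectors, $|\cdot|$ is the Euclidean norm.

We use three standard results.
\begin{itemize}
\item For martingale differences and $p\ge2$, $\|\sum Z_n\|_p^2\le C_p\sum\|Z_n\|_p^2$, by the inequalities of Burkholder and Minkowski \citep[Theorem 2.10]{hall}.
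\item The row sums of a martingale difference array tend to $N(0,I)$ if the summed conditional covariances tend to $I$ in probability and the summed fourth moments tend to zero \citep[Corollary 3.1 and the subsequent remarks]{hall}.
\item The Efron--Stein inequality states that $\var F\le\frac12\sum_n\E(F-F^n)^2$, where $F$ is a function of independent arguments and $F^n$ has the $n$th one resampled \citep[Theorem 3.1]{blm}. It extends to countably many arguments by martingale convergence.
\end{itemize}
Summing the absolute increments of $\psi$ over the jumps of a Poisson process gives
\begin{equation}\label{kap}
\E|\psi(N_{it}(\lambda^*))-\psi(N_{it}(\lambda))|\le\Big|\int_\lambda^{\lambda^*}\E|\psi(P_u+1)-\psi(P_u)|\,du\Big|\le\kappa|\lambda^*-\lambda|.
\end{equation}

\begin{lemma}\label{lstein}
Let $Y$ have independent Poisson coordinates with means $\lambda_i$, and let $u_1,\dots,u_N$ be functions of polynomial growth. Put $\nabla_ju_i(Y)=u_i(Y+\ve_j)-u_i(Y)$ and $Z(u)=\sum_i\{y_iu_i(Y-\ve_i)-\lambda_iu_i(Y)\}$. Each summand of $Z(u)$ has mean zero, and
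\[
\E Z(u)^2\le\sum_i\lambda_i\E u_i^2+\sum_{i,j}\lambda_i\lambda_j\E(\nabla_ju_i)^2 .
\]
\end{lemma}

\begin{proof}
The first assertion is the Stein--Chen identity, which follows from $n\mathbb P(y_i=n)=\lambda_i\mathbb P(y_i=n-1)$. It implies $\E[FZ(u)]=\sum_i\lambda_i\E[u_i\nabla_iF]$ for $F$ of polynomial growth. Use this twice, together with $\nabla_iZ(u)=u_i+Z(\nabla_iu)$, to get
\[
\E Z(u)^2=\sum_i\lambda_i\E u_i^2+\sum_{i,j}\lambda_i\lambda_j\E[\nabla_ju_i\,\nabla_iu_j].
\]
This is the isometry of the Kabanov--Skorohod integral \citep{last}. The inequality $2ab\le a^2+b^2$ gives the bound.
\end{proof}

Except in the proof of Theorem \ref{t1}, $\psi$ and $\kappa$ now refer to $\theta_0$. Fix $\epsilon>0$ with $\rho=\kappa+\xi_0+\beta_0+3\epsilon<1$. For row vectors $\vc$, define
\[
G=(\kappa+\beta_0+2\epsilon)I+(\xi_0+\epsilon)W,\qquad
\sigma(\vc)^2=\sum_{m\ge0}\rho^{-m}\|\vc G^m\|_F^2 .
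\]
Then $I+W\le CG$, and $\rho^{-m}G^m$ is a convex combination of powers of $W$. Hence $\sigma$ is a norm, and Assumption \ref{a2} gives
\begin{equation}\label{sig}
\sigma(\ve_i')+\sigma(w_i)\le C,\qquad \|W\|_F^2\le\sum_i\sigma(w_i)^2\le C\|W\|_F^2\le CN .
\end{equation}

\begin{lemma}\label{lpair}
Hold everything up to time $s$ fixed. For $t>s$, let $Y_t=\vN_t(\Lambda_t)$ follow \eqref{model} at $\theta_0$, starting from $\lambda_{i,s+1}\ge\omega_0$. Let $Y_t^*=\vN_t(\Lambda_t^*)$ with $\Lambda_t^*$ predictable, and put $\Delta_t=|Y_t^*-Y_t|$. Suppose that $|\Lambda_t^*-\Lambda_t|\le D_t+f_t$, where $f_t\ge0$ is predictable, $D_{s+1}\ge0$ is fixed, and
\begin{equation}\label{dom}
D_{t+1}=(\beta_0+\epsilon)D_t+|\psi(Y_t^*)-\psi(Y_t)|+\epsilon\Delta_t+(\xi_0+\epsilon)W\Delta_t .
\end{equation}
Call $Y$ the reference path, let $\cY$ be the $\sigma$-algebra it generates, and put $[Z]=\|\E(Z|\cY)\|_2$, coordinatewise for vectors. There are constants $\tau\ge1$ and $p\ge4$ with the following properties.
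\begin{itemize}
\item[(a)] The following bounds hold, and they also hold with $D_t$ in place of $\Delta_t$:
\begin{align*}
\E\Delta_t&\le G^{t-s-1}D_{s+1}+\sum_{n=s+1}^tG^{t-n}\E f_n,\\
[\Delta_t]&\le\tau^{t-s}G^{t-s-1}D_{s+1}+\sum_{n=s+1}^t\tau^{t-n+1}G^{t-n}[f_n].
\end{align*}
\item[(b)] If $Z\ge0$, $\E Z\le b$ and $[Z]\le\tau^hb$, then $\E(VZ)\le\rho^{-h/2}b\|V\|_p$ for all $\cY$-measurable $V\ge0$.
\item[(c)] Call $(Y,Y^*)$ a unit pair at $(j,s)$ if $f_t=0$, $\Delta_s=\ve_j$ and $D_{s+1}\le CG\ve_j$. For such a pair, $\vc\ge0$ and $h\ge0$,
\[
\E(\vc\Delta_{s+h})^2\le b_{jh}(\vc):=C\sum_{m=0}^h\sum_l(\vc G^m)_l^2(G^{h-m})_{lj},\qquad
\sum_jb_{jh}(\vc)\le C\rho^h\sigma(\vc)^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $\cH_{t-1}$, $\Delta_{lt}$ is Poisson with mean at most $D_{lt}+f_{lt}$. By \eqref{kap}, $\E(D_{t+1}|\cH_{t-1})\le G(D_t+f_t)$. Iteration gives the first bound.

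The law of the future of $Y$ given $\cH_t$ depends only on $Y_{s+1},\dots,Y_t$. Hence $\E(Z|\cY)=\E(Z|Y_{s+1},\dots,Y_t)$ for $\cH_t$-measurable $Z$. Given $\cH_{t-1}$ and $Y_t$, the process $N_{lt}$ consists of $y_{lt}$ uniform points in $[0,\lambda_{lt}]$ and a unit Poisson process beyond. Therefore
\[
\E(\Delta_{lt}|\cY)\le(1+y_{lt}/\lambda_{lt})\,\E(D_{lt}+f_{lt}|\cY).
\]
The last factor is $\cH_{t-1}$-measurable, and the first has conditional second moment at most $4+1/\omega_0$. As $\psi$ is Lipschitz, for large $\tau$ we get $[\Delta_t]\le\tau([D_t]+[f_t])$ and $[D_{t+1}]\le\tau G([D_t]+[f_t])$. Iteration gives the second bound.

(b) H\"older's inequality and interpolation between $L^1$ and $L^2$ give $\E(VZ)\le\|V\|_p(\E Z)^{1-2/p}[Z]^{2/p}$. Choose $p$ with $\tau^{2/p}\le\rho^{-1/2}$.

(c) The function $\psi(y)-\alpha_0^{(1)}y$ is bounded. So $|\psi(y_{lt}^*)-\psi(y_{lt})|$ differs from $\alpha_0^{(1)}\Delta_{lt}$ by at most $C1_{\{\Delta_{lt}>0\}}$, and its conditional variance is at most $CD_{lt}$. By conditional independence across nodes,
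\[
\var(\vc\Delta_t|\cH_{t-1})\le\sum_l\vc_l^2D_{lt},\qquad
\var(\vc D_{t+1}|\cH_{t-1})\le C\sum_l(\vc G)_l^2D_{lt}.
\]
For $h\ge1$, subtracting conditional means successively gives
\[
0\le\vc\Delta_{s+h}\le C(\vc G^h)_j+\sum_{m=0}^{h-1}Z_{s+h-m}.
\]
Here the $Z_t$ are martingale differences with $\E Z_{s+h-m}^2\le C\sum_l(\vc G^m)_l^2\E D_{l,s+h-m}$. Square and apply (a). The case $h=0$ is immediate. The last bound holds because the rows of $G^{h-m}$ sum to at most $\rho^{h-m}$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

The identity $\E P_\lambda^n=\lambda\E(P_\lambda+1)^{n-1}$ gives $\|P_\lambda\|_n\le\lambda+n$ by induction. Since $\psi(y)\le\alpha^{(1)}y+C$ and $\alpha^{(1)}\le\kappa$,
\[
\max_i\|\lambda_{i,t+1}\|_n\le C_n+(\kappa+\xi+\beta)\max_i\|\lambda_{it}\|_n .
\]
As $\kappa$ is continuous in $\theta$, solutions started from zero obey the stated moment bounds. By \eqref{kap}, two solutions driven by the same processes satisfy
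\[
\max_i\E|\lambda_{i,t+1}^*-\lambda_{i,t+1}|\le(\kappa+\xi+\beta)\max_i\E|\lambda_{it}^*-\lambda_{it}|.
\]
Thus the solutions started from zero at time $s$ converge in $L^1$ as $s\to-\infty$. The limit $\Lambda_t$ solves \eqref{model} and is a fixed function of $\vN_{t-1},\vN_{t-2},\dots$, so it is stationary. It inherits the moment bounds by Fatou's lemma. The last display also gives uniqueness. \qed

\subsection{Proof of Theorem \ref{t2}}

Claims \ref{csize} and \ref{cinfo} control each direction of the parameter on its own scale. Claims \ref{cexp} and \ref{crate} then treat the likelihood.

Say that a sequence $Z_t=F(\vN_t,\vN_{t-1},\dots)$ has \emph{size} $a$ if, for all $n,h\ge1$,
\[
\|Z_t\|_n\le C_na,\qquad \|Z_t-\E(Z_t|\vN_t,\dots,\vN_{t-h+1})\|_2\le Ca\varrho^h .
\]
Sizes add under sums and are preserved by geometric moving averages. Interpolation gives the second bound in $L^4$ as well, so sizes multiply under products. The covariances are $O(a^2\varrho^h)$, and therefore
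\begin{equation}\label{lln}
\Big\|\frac1n\sum_{t=1}^n(Z_t-\E Z_t)\Big\|_2\le\frac{Ca}{\sqrt n}.
\end{equation}

\begin{claim}\label{csize}
For a fixed Lipschitz function $\phi$ and $\vc\ge0$, the sequence $Z_t=\vc\{\phi(Y_t)-\E\phi(Y_t)\}$ has size $\sigma(\vc)$. The sequences $\lambda_{it}$ and $1/\lambda_{it}$ have size one.
\end{claim}

\begin{proof}
Resample $N_{js}$ for some $s\le t$, and let $Z_t^{js}$ be the result. The count $y_{js}$ changes by an integer $n_{js}$ with bounded moments. The two paths are joined by a chain of $|n_{js}|$ unit pairs. By Lemma \ref{lpair}(c), the second moment of $Z_t-Z_t^{js}$, given $\cH_s$ and the new copy, is at most $Cn_{js}^2b_{j,t-s}(\vc)$.

Reveal the processes in order of time and then of node. The increment of the Doob martingale of $Z_t$ at $(j,s)$ is a conditional expectation of $Z_t-Z_t^{js}$, so its $L^n$ norm is at most $C_nb_{j,t-s}(\vc)^{1/2}$. Burkholder's inequality gives $\|Z_t\|_n\le C_n\sigma(\vc)$. The Efron--Stein inequality, applied to the processes with $s\le t-h$, bounds the squared approximation error by $C\rho^h\sigma(\vc)^2$.

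Finally, $\lambda_{it}$ is a geometric moving average of sequences of size one, and $1/\lambda$ is Lipschitz on $[\omega_0,\infty)$.
\end{proof}

Put $J=N\Sigma_{NT}$ and $|v|_J=(v'Jv)^{1/2}$. The next claim shows that $J$ is invertible, and we write $|z|_*=|J^{-1/2}z|$ for the dual norm.

\begin{claim}\label{cinfo}
For all $v$,
\begin{equation}\label{low}
C\sum_i\E(v'x_{it})^2\ge|v|_J^2\ge c\big\{N(v_2^2+v_3^2+v_5^2)+\|W\|_F^2|v|^2\big\}.
\end{equation}
There are numbers $a_i\ge N^{-1/2}+\sigma(w_i)/\|W\|_F$ with $\sum_ia_i^2\le C$ such that the coordinates of $J^{-1/2}x_{it}$ and $J^{-1/2}X_{it}$ have size $a_i$.
\end{claim}

\begin{proof}
By Claim \ref{csize}, both $v'x_{it}$ and $v'X_{it}$ have size
\[
a_i(v)=|v'\E x_{it}|+|v_2|+|v_3|+|v_5|+|v_4|\sigma(w_i).
\]
Put $A(v)^2=\sum_ia_i(v)^2$. With probability at least $1/2$ we have $\omega_0\le\lambda_{it}\le C$. On that event, $y_{it}$ takes each of the values $0,1,r$ with conditional probability at least $c$. Since $w_{ii}=0$, the variables $y_{it}$ and $w_iY_t$ are independent given $\cH_{t-1}$. Hence
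\[
\var(v'x_{it})\ge c\,(v_2^2+v_3^2+v_4^2\|w_i\|_F^2).
\]
Taking $v=\theta_0$ shows that $\var(\lambda_{it})\ge c$. The triangle inequality for standard deviations then gives
\[
v_5^2\le C\{\var(v'x_{it})+v_2^2+v_3^2+v_4^2\sigma(w_i)^2\}.
\]
Summing both displays over $i$ and using \eqref{sig}, we obtain $A(v)^2\le C\sum_i\E(v'x_{it})^2$. Since $x_{it}=X_{i,t+1}-\beta_0X_{it}$, the Cauchy--Schwarz inequality gives
\[
\sum_i\E(v'x_{it})^2\le4\sum_i\E(v'X_{it})^2\le4|v|_J\Big\{\sum_i\E\lambda_{it}(v'X_{it})^2\Big\}^{1/2}\le C|v|_JA(v).
\]
Also $|v|_J\le CA(v)$. Therefore, up to constant factors,
\begin{equation}\label{equiv}
|v|_J^2\asymp\sum_i\E(v'x_{it})^2\asymp A(v)^2 .
\end{equation}
Now \eqref{low} follows from \eqref{sig} and $|v_1|\le\min_i|v'\E x_{it}|+C\max_{n\ge2}|v_n|$. Take $a_i=\sum_{n=1}^5a_i(J^{-1/2}\ve_n)+N^{-1/2}+\sigma(w_i)/\|W\|_F$.
\end{proof}

From \eqref{low} we obtain
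\begin{equation}\label{dual}
|v|\le C|v|_J,\qquad |\ve_4|_*\le C/\|W\|_F,\qquad |\ve_n|_*\le CN^{-1/2}\quad(n=2,3,5).
\end{equation}
Together, \eqref{low} and \eqref{dual} prove Theorem \ref{t2}(a).

Suprema over $\theta$ will refer to a compact box that contains $\Theta$ and lies in $(0,\infty)\times[0,\infty)^3\times[0,1)$. On this box $m_{it}\ge c$ for $t\ge1$, and the supremum of each partial derivative of $m_{it}$ has bounded moments. Moreover,
\[
\dot m_{it}(\theta)=\sum_{s=0}^{t-1}\beta^{t-1-s}\big[x_{is}+\{m_{is}(\theta)-\lambda_{is}\}\ve_5\big].
\]
So for every multi-index $\mu$, including zero, and every $n$,
\begin{equation}\label{env}
\big\|\sup_\theta|\partial^\mu\dot m_{it}|_*\big\|_n+\big\|\sup_\theta|\partial^\mu g_{it}|_*\big\|_n\le C_{\mu,n}a_i .
\end{equation}
With sums as in \eqref{lik}, put $\varepsilon_{it}=y_{it}-\lambda_{it}$, $M(\theta)=\sum g_{it}(\theta)\varepsilon_{it}$ and $B(\theta)=\sum g_{it}(\theta)\delta_{it}$.

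\begin{claim}\label{cexp}
Let $k=o(T)$.
\begin{itemize}
\item[(a)] $\sup_\theta|\partial^\mu M|_*=O_p(\sqrt T)$ for each $\mu$, and $\sup_\theta|B|_*=O_p(\beta_0^k\sqrt N)$.
\item[(b)] $(TJ)^{-1/2}M(\theta_0)\convd N(0,I_5)$.
\item[(c)] If $\theta=\theta_0+u$ is random and $|u|_J=O_p(T^{-1/3})$, then $(TJ)^{-1/2}\Jh(\theta)(TJ)^{-1/2}\convp I_5$ and
\[
|S(\theta)-B(\theta)-M(\theta_0)+\Jh(\theta)u|_*=o_p(\sqrt T).
\]
\end{itemize}
\end{claim}

\begin{proof}
(a) The summands of $\partial^\mu M(\theta)$ are orthogonal, so $\E|\partial^\mu M(\theta)|_*^2\le CT$ by \eqref{env}. On a box, the fundamental theorem of calculus gives $\sup|F|\le C\sum_{\mu\in\{0,1\}^5}\int|\partial^\mu F|$, which yields the first bound. The second follows from \eqref{env} and $\sum_ia_i\le C\sqrt N$.

(b) We have \eqref{init} and $X_{it}-\dot m_{it}(\theta_0)=\beta_0^tX_{i0}+t\beta_0^{t-1}\lambda_{i0}\ve_5$. At $\theta_0$, after multiplication by $J^{-1/2}$ on both sides, $\lambda_{it}g_{it}g_{it}'$ and $g_{it}\dot m_{it}'$ therefore differ from $X_{it}X_{it}'/\lambda_{it}$ by at most $Ca_i^2\varrho^t$ in $L^1$. The entries of the last matrix, so normalized, have size $a_i^2$. By \eqref{lln}, the summed conditional covariances of $(TJ)^{-1/2}M(\theta_0)$ tend to $I_5$, and so does $(TJ)^{-1/2}\Jh(\theta_0)(TJ)^{-1/2}$. Burkholder's inequality over $i$ gives $\E|\sum_ig_{it}\varepsilon_{it}|_*^4\le C$. The martingale central limit theorem in $t$ now applies.

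(c) By \eqref{env}, the normalized $\Jh$ changes by $O_p(|u|)$ between $\theta_0$ and $\theta$. The vector in the display equals
\[
M(\theta)-M(\theta_0)-\sum g_{it}(\theta)\{m_{it}(\theta)-m_{it}(\theta_0)-u'\dot m_{it}(\theta)\}.
\]
By (a), \eqref{env} and \eqref{dual}, its dual norm is $O_p(\sqrt T|u|+T|u||u|_J)=O_p(T^{1/3})$.
\end{proof}

\begin{claim}\label{crate}
If $k=o(T)$ and a random $\theta$ in the box satisfies $L(\theta)\ge L(\theta_0)$, then $|\theta-\theta_0|_J=O_p(T^{-1/2}+\beta_0^k\sqrt N/T)$.
\end{claim}

\begin{proof}
Put $u=\theta-\theta_0$, $z_{it}=m_{it}(\theta)-m_{it}(\theta_0)$ and $\bar m_{it}=\sup_\theta m_{it}$. For positive $a,b$ we have $a-b-b\log(a/b)\ge(\sqrt a-\sqrt b)^2$. Hence
\[
0\le L(\theta)-L(\theta_0)\le\int_0^1u'(M+B)(\theta_0+su)\,ds-\sum\frac{z_{it}^2}{4\bar m_{it}} .
\]
The recursion gives $u'x_{it}(\theta_0)=z_{i,t+1}-\beta z_{it}$. By \eqref{init}, \eqref{lln} and \eqref{low}, with probability tending to one and simultaneously for all $\theta$,
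\[
4\sum z_{it}^2\ge\sum_i\sum_{k<t<T}\{u'x_{it}(\theta_0)\}^2\ge cT|u|_J^2 .
\]
By \eqref{env}, $\sum\bar m_{it}z_{it}^2\le O_p(T)|u|_J^2$ uniformly in $\theta$. The Cauchy--Schwarz inequality now gives $T|u|_J^2\le O_p(1)\sum z_{it}^2/\bar m_{it}$. By the first display and Claim \ref{cexp}(a), the right side is at most $O_p(\sqrt T+\beta_0^k\sqrt N)|u|_J$.
\end{proof}

For Theorem \ref{t2}(b), embed all candidate thresholds in the model with response $\alpha_{\min(y,\bar r)}y$ for $y\ge1$ and free coefficients $\alpha_1,\dots,\alpha_{\bar r}\ge0$. The second and third coordinates of $x_{it}$ are replaced by the $\bar r$ Lipschitz functions $y_{it}1_{\{\min(y_{it},\bar r)=n\}}$. The proofs of Claims \ref{cinfo}--\ref{crate} carry over, with the values $0,1,\dots,\bar r$ in place of $0,1,r$. By Claim \ref{crate} and \eqref{low}, each fitted $\alpha_n$ has error $O_p((NT)^{-1/2}+T^{-1})$. The true $\alpha_{r_0-1}$ and $\alpha_{r_0}$ differ, whereas the fitted ones are equal if $\hat r\ne r_0$. Hence $\mathbb P(\hat r\ne r_0)\to0$. \qed

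\subsection{Proof of Theorem \ref{t3}}

Put $u=\hat\theta^{(k)}-\theta_0$. Either side of the asserted equivalence implies $|u|_J=O_p(T^{-1/2})$, directly or by Claim \ref{crate}. By \eqref{dual}, the estimator is then interior and $S(\hat\theta^{(k)})=0$ with probability tending to one. Claim \ref{cexp}(c) gives
\begin{equation}\label{rep}
(TJ)^{1/2}u=(TJ)^{-1/2}M(\theta_0)+(TJ)^{-1/2}B(\hat\theta^{(k)})+o_p(1).
\end{equation}
If $N\beta_0^{2k}=o(T)$, parts (a) and (b) of that claim yield \eqref{target}.

Conversely, assume \eqref{target}. Take the inner product of \eqref{rep} with the unit vector $J^{1/2}\ve_1/\sqrt{J_{11}}$. We obtain two sequences tending to $N(0,1)$ whose difference is $B_1(\hat\theta^{(k)})/\sqrt{TJ_{11}}\ge0$. Their arctangents are ordered and have the same limiting mean, so by tightness the difference tends to zero in probability. Since $J_{11}\le CN$, we get $B_1(\hat\theta^{(k)})=o_p(\sqrt{NT})$. The terms with $t=k+1$ alone give
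\[
B_1(\hat\theta^{(k)})\ge\omega_0\beta_0^{k+1}\sum_i\frac1{\bar m_{i,k+1}}\ge\frac{\omega_0\beta_0^{k+1}N^2}{\sum_i\bar m_{i,k+1}} .
\]
The denominator is $O_p(N)$, so $\beta_0^kN=o(\sqrt{NT})$. \qed

\subsection{Proof of Theorem \ref{t4}}

\begin{claim}\label{cpilot}
Under Assumptions \ref{a1} and \ref{a2}, $|\bar\theta-\theta_0|_J=O_p(\ell^{-1/2})$ for any $\ell\to\infty$ with $2\ell<T$.
\end{claim}

\begin{proof}
Put $\zeta_t=\sum_i(y_{it}h_{it}^--\lambda_{it}h_{it})$. Since $\lambda_{i,t+1}=x_{it}'\theta_0$, equation \eqref{pilot} reads
\begin{equation}\label{lin}
\sum_t\Big(\sum_ih_{it}x_{it}'+\zeta_t\ve_5'\Big)(\theta-\theta_0)=\sum_{i,t}h_{it}\varepsilon_{i,t+1}-\beta_0\sum_t\zeta_t .
\end{equation}
For $t>\ell$, the estimator $\check\theta$ is $\cH_{t-1}$-measurable. Regard $h_{it}$ as a function of $Y_t$. The variable $|h_{it}|_*$ has $L^n$ norms at most $C_na_i$. By \eqref{dual}, $|\nabla_ih_{it}|_*\le CN^{-1/2}$ and $|\nabla_jh_{it}|_*\le Cw_{ij}/\|W\|_F$ for $j\ne i$. Lemma \ref{lstein}, applied given $\cH_{t-1}$, shows that the $\zeta_t$ are martingale differences with $\E|\zeta_t|_*^2\le C$. The terms $h_{it}\varepsilon_{i,t+1}$ are orthogonal too. So the right side of \eqref{lin} has dual norm $O_p(\sqrt\ell)$.

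Multiply the matrix in \eqref{lin} by $(\ell J)^{-1/2}$ on both sides. The part containing $\zeta_t$ is $o_p(1)$. Also,
\[
|h_{it}-x_{it}|_*\le CN^{-1/2}\big(|\check\theta-\theta_0|_J\sup_\theta|\dot m_{it}|_*+\delta_{it}\big),
\]
and $N^{-1/2}|\check\theta-\theta_0|_J\convp0$ by Claim \ref{crate}. Thus replacing $h_{it}$ by $x_{it}$ costs $o_p(1)$. By \eqref{lln}, the normalized matrix is $J^{-1/2}(\sum_i\E x_{it}x_{it}')J^{-1/2}+o_p(1)$. Its leading term is at least $cI_5$ by \eqref{low}. Hence, with probability tending to one, the solution is unique and lies in $\Theta$, and it has the stated rate.
\end{proof}

From now on we use the time labels of Step 3, so that $\bar\theta$ is $\cH_{-1}$-measurable. The remaining sample length is asymptotic to $T$. Since $\ell^{-1/2}=o(T^{-1/3})$, we may replace $\bar\theta$ by $\theta_0$ on an event of vanishing probability and assume that $|\bar\theta-\theta_0|_J\le T^{-1/3}$ surely. Put
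\[
R=U-S(\bar\theta)+B(\bar\theta).
\]
By \eqref{onestep} and Claim \ref{cexp}(c), $\Jh(\bar\theta)(\hat\theta^c-\theta_0)$ equals $M(\theta_0)+R$ up to a term of dual norm $o_p(\sqrt T)$. By Claim \ref{cexp}(b) and (c), the theorem follows from the next two claims.

\begin{claim}\label{cmono}
Under Assumption \ref{a3}(a), with $U$ given by \eqref{Ua}, $|R|_*=o_p(\sqrt T)$.
\end{claim}

\begin{proof}
\emph{Coupling.} For $t\ge1$, take $N_{jt}^+(u)=N_{jt}(\lambda_{jt}+u)-N_{jt}(\lambda_{jt})$. Given $\cH_{t-1}$, these are independent unit Poisson processes, independent of $Y_t$. The conditional law of $Y_t$ depends only on $\cH_0$ and the earlier counts. So the whole array is independent of the data, and we may use it in \eqref{synth}. Then
\begin{equation}\label{emb}
Y_t^{[i]}=\vN_t\big(\Lambda_t+\max\{m_t(\bar\theta;Y^{[i]})-m_t(\bar\theta;Y),0\}\big).
\end{equation}
Let $Y^{(i)}$ and $Y^{(ij)}$ follow the true recursion with the same $\Lambda_0$ and the same $\vN_t$, $t\ge1$, but with initial counts $Y_0+\ve_i$ and $Y_0+\ve_i+\ve_j$. The Stein--Chen identity gives $\E\lambda_{i0}\Phi(Y^{(i)})=\E y_{i0}\Phi(Y)$ for $\Phi\ge0$. Since $\lambda_{i0}\ge\omega_0$, the bound \eqref{env} also holds on the path $Y^{(i)}$.

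For large $T$, the coefficients and the increments of the response at $\bar\theta$ are within $\epsilon$ of those at $\theta_0$. The recursion \eqref{dom} then dominates $|m_t(\bar\theta;Y^*)-m_t(\bar\theta;Y)|$ for any two paths, provided it does so at $t=1$. In particular, $(Y,Y^{[j]})$ is a unit pair at $(j,0)$. So is $(Y^{(i)},Y^{(ij)})$.

\emph{Sensitivity of $g_{it}$.} Fix $q<1$ larger than every $\beta$ in the box. For two paths put
\[
\bar\Delta_t=\sum_{s=0}^{t-1}q^{t-s}\Delta_s,\qquad H=N^{-1/2}I+\|W\|_F^{-1}W .
\]
A star marks evaluation on the second path. The recursions for $m$ and $\dot m$, together with \eqref{dual} and $\|W\|_F^2\le N$, give uniformly in $\theta$
\begin{gather}
|m_{it}^*-m_{it}|\le C((I+W)\bar\Delta_t)_i,\qquad |\dot m_{it}^*-\dot m_{it}|_*\le C(H\bar\Delta_t)_i,\label{dm}\\
|g_{it}^*-g_{it}|_*\le C(H\bar\Delta_t)_i/m_{it}^*+C|\dot m_{it}|_*\min\{1,((I+W)\bar\Delta_t)_i\}.\label{dg}
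\end{gather}
The $i$th row of $H$ has $\sigma$-norm at most $Ca_i$. Consider unit pairs at $(j,0)$, $1\le j\le N$, with discrepancies $\Delta^j$, and weights $V_j\ge0$ with $\|V_j\|_p\le b$. Lemma \ref{lpair}, applied given $\cH_0$, yields
\begin{equation}\label{wt}
\sum_j\E V_j(H\bar\Delta_t^j)_i^2\le Cb\,a_i^2\varrho^t,\qquad
\sum_j\E V_j((I+W)\bar\Delta_t^j)_i\le Cb\,\varrho^t .
\end{equation}
The first bound follows from part (c) and holds for $\cH_0$-measurable weights. The second follows from parts (a) and (b), since the rows of $\rho^{-s/2}G^s$ sum to at most $\rho^{s/2}$. It allows the weights to depend on the reference path as well.

\emph{Decomposition.} Evaluate every $g$ at $\bar\theta$, with superscripts naming the path. Then $R=R_1+\dots+R_5$, where
\begin{align*}
R_1&=\sum(g_{it}^{[i]}-g_{it})\varepsilon_{it},&
R_2&=\sum(g_{it}^{[i]}-g_{it})\{m_{it}(\theta_0)-m_{it}(\bar\theta)\},\\
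R_3&=\sum(\beta_0^t-\bar\beta^{\,t})y_{i0}g_{it},&
R_4&=\sum\beta_0^t(\lambda_{i0}g_{it}^{(i)}-y_{i0}g_{it}),\\
R_5&=\sum\beta_0^t\lambda_{i0}(g_{it}^{[i]}-g_{it}^{(i)}).
\end{align*}

\emph{The terms $R_1$, $R_2$ and $R_3$.} We have $Y^{[i]}\ge Y$, and the coordinates of $\bar\theta$ are bounded away from zero. Comparing the sums that define $m_{it}$ term by term, and using \eqref{init}, gives
\[
\lambda_{it}/m_{it}(\bar\theta;Y^{[i]})\le C\lambda_{i0}\max(1,\beta_0/\bar\beta)^t\le C\lambda_{i0}(1+CT^{-1/3})^t .
\]
Square \eqref{dg}, use $\min(1,x)^2\le x$, and apply the $j=i$ terms of \eqref{wt} with weights $\lambda_{i0}$ and $\lambda_{it}|\dot m_{it}|_*^2$. For large $T$,
\[
\sum_{i,t}\E\lambda_{it}|g_{it}^{[i]}-g_{it}|_*^2\le C\sum_{i,t}a_i^2\varrho^t(1+CT^{-1/3})^t\le C .
\]
By \eqref{emb}, $g_{it}^{[i]}$ is $\cH_{t-1}$-measurable, so the left side equals $\E|R_1|_*^2$. The same bound, \eqref{env} and the Cauchy--Schwarz inequality give $|R_2|_*=O_p(\sqrt T|\bar\theta-\theta_0|_J)=o_p(\sqrt T)$. Since $|\bar\beta-\beta_0|\le CN^{-1/2}$ and $\sum_ia_i\le C\sqrt N$, we have $|R_3|_*=O_p(1)$.

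\emph{The term $R_4$.} Condition on $\cH_{-1}$ and on $\vN_s$, $s\ge1$. Regard $u_i=g_{it}^{(i)}$ as a function of $Y_0$. It is bounded by $Ct$, because $m_{it}$ is a polynomial in $\theta$ of degree at most $t$ with non-negative coefficients. Also $u_i(Y_0-\ve_i)=g_{it}$ and $\nabla_ju_i=g_{it}^{(ij)}-g_{it}^{(i)}$. Lemma \ref{lstein} gives
\[
\E\Big|\sum_i(\lambda_{i0}g_{it}^{(i)}-y_{i0}g_{it})\Big|_*^2
\le\sum_i\E\lambda_{i0}|g_{it}^{(i)}|_*^2+\sum_{i,j}\E\lambda_{i0}\lambda_{j0}|g_{it}^{(ij)}-g_{it}^{(i)}|_*^2 .
\]
The first sum is bounded by \eqref{env}. For the second, use \eqref{dg} and \eqref{wt} with reference path $Y^{(i)}$ and weights $\lambda_{i0}\lambda_{j0}$ and $\lambda_{i0}\lambda_{j0}|\dot m_{it}^{(i)}|_*^2$. It is at most $C\sum_ia_i^2\le C$. Summing against $\beta_0^t$ gives $|R_4|_*=O_p(1)$.

\emph{The term $R_5$.} This is where monotonicity is needed. By induction it gives $Y^{(i)}\ge Y$, so the intensity of $Y_t^{(i)}$ exceeds $\Lambda_t$ by $m_t(\theta_0;Y^{(i)})-m_t(\theta_0;Y)\ge0$. By \eqref{emb}, the intensities of $Y_t^{[i]}$ and $Y_t^{(i)}$ thus differ by at most
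\begin{multline*}
|m_t(\bar\theta;Y^{[i]})-m_t(\bar\theta;Y^{(i)})|\\
+\big|\{m_t(\bar\theta;Y^{(i)})-m_t(\bar\theta;Y)\}-\{m_t(\theta_0;Y^{(i)})-m_t(\theta_0;Y)\}\big|.
\end{multline*}
The first term is dominated by \eqref{dom} with $D_1=0$. By the mean value theorem, \eqref{dm} and $|\bar\theta-\theta_0|_J\le1$, the second is at most $f_t=CH\sum_{s=0}^{t-1}|Y_s^{(i)}-Y_s|$.

Apply Lemma \ref{lpair}(a) with reference path $Y^{(i)}$, first to the unit pair $(Y^{(i)},Y)$ and then to $(Y^{(i)},Y^{[i]})$. Since $G$ and $H$ commute, $\Delta_t=|Y_t^{[i]}-Y_t^{(i)}|$ satisfies, given $\cH_0$,
\[
\E\Delta_t\le CHQ_t\ve_i,\qquad[\Delta_t]\le C\tau^tHQ_t\ve_i,\qquad Q_t=\sum_{0\le s<n\le t}G^{t-n+s}.
\]
Assumption \ref{a2} gives $\|HW^m\|_F\le C$ for all $m\ge0$. By \eqref{dg}, Lemma \ref{lpair}(b) with $V=\lambda_{i0}|\dot m_{it}^{(i)}|_*$, and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_i\E\lambda_{i0}|g_{it}^{[i]}-g_{it}^{(i)}|_*
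&\le C\sum_{s<t}\Big\{\operatorname{tr}(H^2Q_s)+\rho^{-t/2}\sum_ia_i((I+W)HQ_s)_{ii}\Big\}\\
&\le C\sum_{s<t}\big\{\|H\|_F\|HQ_s\|_F+\rho^{-t/2}\|(I+W)HQ_s\|_F\big\}\le Ct^3\rho^{-t/2}.
\end{align*}
As $\beta_0<\rho$, this is summable against $\beta_0^t$. Hence $|R_5|_*=O_p(1)$.
\end{proof}

\begin{claim}\label{cbdd}
Under Assumption \ref{a3}(b), with $U$ given by \eqref{Ub}, $|R|_*=O_p(1)$.
\end{claim}

\begin{proof}
Here $R=B(\bar\theta)-b(\bar\theta)$. By \eqref{low}, $J\ge cNI_5$, so $|\bar\theta-\theta_0|\le CN^{-1/2}$, and it suffices to prove $|R|=O_p(\sqrt N)$. Near $\theta_0$ we have $b(\theta)=\sum_{i,t}\beta^t\E_\theta[\lambda_{i0}g_{it}(\theta)]$. Put $F_t=\sum_i\lambda_{i0}g_{it}(\theta_0)$. By the moment bounds of Theorem \ref{t1}, replacing $\bar\theta$ by $\theta_0$ in $g_{it}$ and in $\bar\beta^{\,t}$ changes $R$ by $O_p(\sqrt N)$. What remains is $\sum_t\beta_0^t(F_t-\E_{\bar\theta}F_t)$. It is therefore enough to show, for $\theta$ near $\theta_0$, that
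\begin{equation}\label{two}
\E|F_t-\E F_t|^2\le CNt^3,\qquad|\E_\theta F_t-\E F_t|\le CNt^2|\theta-\theta_0| .
\end{equation}

As in the treatment of $R_4$, $|g_{it}(\theta_0)|\le Ct$ on every path. The identity $g^*-g=\{\dot m^*-\dot m-g(m^*-m)\}/m^*$ then gives, for any two paths,
\[
|F_t^*-F_t|\le Ct\sum_i\Big\{|\lambda_{i0}^*-\lambda_{i0}|+\lambda_{i0}\sum_{n=0}^{t-1}((I+W)\Delta_n)_i\Big\}.
\]
Fix $s<t$. Consider two paths with bounded moments that follow the true recursion from $\Lambda_{s+1}$ and $\Lambda_{s+1}^*$ onwards. If $s\ge0$, suppose also that they share $\Lambda_0,Y_0,\dots,Y_{s-1}$. Put $z=\Delta_s+|\Lambda_{s+1}^*-\Lambda_{s+1}|$ and $s^-=\max(-s,0)$. Let $\E_s$ denote expectation given everything up to time $s$. Lemma \ref{lpair}(a) and (b) give
\[
\E_s|F_t^*-F_t|\le Ct\sum_i(\E_s\lambda_{i0}^p)^{1/p}(Pz)_i,\qquad
P=\sum_{h\ge\max(-s-1,0)}\rho^{-h/2}(I+W)G^h .
\]
By Assumption \ref{a3}(b), the column sums of $P$ are at most $C\rho^{s^-/2}$. Hence
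\begin{equation}\label{infl}
\big\|\E_s|F_t^*-F_t|\big\|_2\le Ct\rho^{s^-/2}\sum_l\|z_l\|_4 .
\end{equation}

Resampling one process $N_{js}$ gives $\sum_l\|z_l\|_4\le C$. So the increment of the Doob martingale of $F_t$ at $(j,s)$ has $L^2$ norm at most $Ct\rho^{s^-/2}$. Summing the squares over $j$ and $s<t$ proves the first part of \eqref{two}.

For the second part, let hybrid $s$ be the stationary solution at $\theta$ up to time $s$, continued with $\theta_0$. Hybrids $s$ and $s+1$ agree up to time $s$, and $\|z_l\|_4\le C|\theta-\theta_0|$. Under hybrid $t$ the mean of $F_t$ is $\E_\theta F_t$. Comparing hybrid $s$ with the true stationary path in \eqref{infl} shows that its mean tends to $\E F_t$ as $s\to-\infty$. Summing \eqref{infl} over consecutive hybrids completes \eqref{two}.
\end{proof}

This proves Theorem \ref{t4}.

\subsection{Proof of Theorem \ref{t5}}

Let $\hat\theta$ be either estimator and $\Jh$ the corresponding matrix. By Claim \ref{cexp}(c), $\Jh^{-1}$ lies between $\{1-o_p(1)\}(TJ)^{-1}$ and $\{1+o_p(1)\}(TJ)^{-1}$ in the positive semidefinite order. Under $H_0$, the statistic is therefore
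\[
\{1+o_p(1)\}\,\big|\Pi\,(TJ)^{1/2}(\hat\theta-\theta_0)\big|^2,\qquad
\Pi=J^{-1/2}\Gamma'(\Gamma J^{-1}\Gamma')^{-1}\Gamma J^{-1/2}.
\]
The matrix $\Pi$ is a non-random orthogonal projection of rank $s$. Every subsequence has a further subsequence along which it converges to such a projection. Theorems \ref{t3} and \ref{t4} now give the limit $\chi_s^2$. \qed

\end{document}
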